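\documentclass[technote]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}
\title{More Information Theory, and the Gibbs Sampler Has a Rate Under Every Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The data augmentation algorithm is known to converge in relative entropy if the target is positive and the initial relative entropy is finite. Under the same assumptions we prove an explicit rate, valid for any number of components and any order of updates. For a warm start and a target with finite total correlation and lautum information, the rate after $m$ rounds is $O(1/\log m)$, which is optimal. The proof bounds the distance travelled by a Gibbs sampler in terms of the relative entropy it loses, with constants that depend only on the number of components.
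\end{abstract}

\section{Background}
Suppose that draws are needed from a density $\pi(x_1,\ldots,x_k)$, such as a Bayesian posterior, and that only its conditionals are easy to simulate. The {\it Gibbs sampler} (\cite{GG}, \cite{GS}) starts from a density $p^{(0)}$ and, at each step, redraws some components from their conditional density given the others. The order of the updates is called the {\it scan}. Two components updated in turn give the {\it data augmentation} (DA) algorithm of Tanner and Wong \cite{TW}.

The density $p^{(t)}$ after $t$ steps can be compared with $\pi$ through the total variation distance or the relative entropy,
$$V(p,q)=\int|p-q|,\qquad D(p|q)=\int p\log(p/q).$$
Pinsker's inequality states that $V^2\leq 2D$. For this, the chain rule and Fano's inequality, see Cover and Thomas \cite{Cover}. Logarithms are natural.

Yu \cite{Y} proved that the DA iterates satisfy $D(p^{(t)}|\pi)\to 0$ whenever $\pi>0$ and $D(p^{(0)}|\pi)<\infty$. His key estimate is
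\begin{equation}
\label{yu}
D(p^{(s)}|p^{(t)})\leq D(p^{(s)}|\pi)-D(p^{(t)}|\pi),\quad 1\leq s\leq t.
\end{equation}
Thus, however many steps it takes, the algorithm cannot move far without losing relative entropy. Yu indicated that convergence extends to more components, but pointed out that his argument for (\ref{yu}) is specific to two. He left the rate of convergence open.

This note supplies a rate under Yu's assumptions, for every $k$ and every scan (Theorem \ref{main}). To obtain it we determine what becomes of (\ref{yu}) when $k>2$ (Theorem \ref{key}).

\section{Main Results}
Densities are taken with respect to a product $\mu=\mu_1\times\cdots\times\mu_k$ of $\sigma$-finite measures. For $B\subset\{1,\ldots,k\}$, let $p_{-B}$ be the marginal density of the components $x_{-B}$ outside $B$. A scan is any deterministic sequence $B_1,B_2,\ldots$ of nonempty sets of components. The iterates are
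\begin{equation}
\label{def}
p^{(t)}(x)=p^{(t-1)}_{-B_t}(x_{-B_t})\,\frac{\pi(x)}{\pi_{-B_t}(x_{-B_t})},
\end{equation}
with $0/0=0$. The first $t$ steps {\it contain $m$ rounds} if $\{1,\ldots,t\}$ contains $m$ disjoint intervals in each of which every component is updated. Rounds may be arbitrarily long. For DA, $2m$ steps contain $m$ rounds.

Let $\pi^\times$ be the product of the $k$ marginals of $\pi$. Let $r_j$ be the product of the marginals of $(x_1,\ldots,x_j)$ and $(x_{j+1},\ldots,x_k)$ under $\pi$, with $r_0=r_k=\pi$. Define
$$\tau(K)=\max_{0\leq j\leq k}\int_{\{r_j>K\min(\pi,\pi^\times)\}}r_j .$$
If $\pi>0$ then $\tau(K)\to 0$ as $K\to\infty$. Throughout,
$$c_k=16^{-k}(k!)^{-2},$$
and $C_k$ is a finite constant that depends only on $k$ and may change from line to line.

\begin{theorem}
\label{main}
Suppose $\pi>0$ and $D(p^{(0)}|\pi)<\infty$, and put
$$\epsilon_m=C_k\left[\tau(m^{c_k/2})+m^{-c_k/2}\right].$$
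If the first $t$ steps of a scan contain $m\geq 1$ rounds, then for every $M\geq e$,
\begin{align}
D(p^{(t)}|\pi)&\leq \epsilon_mM\log M+2\int_{\{p^{(0)}>M\pi\}}p^{(0)}\log\frac{p^{(0)}}{\pi},\label{rateD}\\
V(p^{(t)},\pi)&\leq \epsilon_mM+2\int_{\{p^{(0)}>M\pi\}}p^{(0)}.\label{rateV}
\end{align}
\end{theorem}

Letting $m\to\infty$ and then $M\to\infty$ recovers Yu's theorem. If $\tau(K)=O(K^{-b})$ and $p^{(0)}/\pi\in L_{1+b}(\pi)$ for some $b>0$, then taking $M$ to be a small power of $m$ gives a polynomial rate. The bounds are simplest in terms of the {\it total correlation} and the largest {\it lautum information} \cite{PV} across a cut,
$$I(\pi)=D(\pi|\pi^\times),\qquad L(\pi)=\max_j D(r_j|\pi).$$

\begin{corollary}
\label{coro}
In the setting of Theorem \ref{main}, let $m\geq 3$ and $J=1+I(\pi)+L(\pi)$. If $p^{(0)}\leq M\pi$ with $M\geq e$, then
\begin{equation}
\label{log}
D(p^{(t)}|\pi)\leq \frac{C_k\,J\,M\log M}{\log m}.
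\end{equation}
Without this restriction on $p^{(0)}$,
\begin{equation}
\label{loglog}
V(p^{(t)},\pi)\leq C_k\,\frac{J+D(p^{(0)}|\pi)}{\log\log m}.
\end{equation}
\end{corollary}

These rates rest on the following counterpart of (\ref{yu}), in which $\pi$ need not be positive.

\begin{theorem}
\label{key}
Take any density $\pi$, any scan, and any $p^{(0)}$ with $D(p^{(0)}|\pi)<\infty$. For $s\leq t$ let $\delta=D(p^{(s)}|\pi)-D(p^{(t)}|\pi)$. Then, for every product probability density $q=q_1\cdots q_k$,
\begin{equation}
\label{key1}
\int\min\left(q,\,|p^{(s)}-p^{(t)}|\right)\leq C_k\,\delta^{c_k}.
\end{equation}
If $0<\delta<1$, then also
\begin{equation}
\label{key2}
V(p^{(s)},p^{(t)})\leq C_k\,\frac{1+I(p^{(s)})}{\log(1/\delta)}.
\end{equation}
\end{theorem}

The orders in (\ref{log}), (\ref{loglog}) and (\ref{key2}) are best possible.

\begin{proposition}
\label{sharp}
(a) For each $m\geq 16$ there is a positive $\pi$ on $\{0,1\}^2$, with $J\leq 6$, for which DA behaves as follows. Some $p^{(0)}\leq 2\pi$ gives $D(p^{(2m)}|\pi)\geq 1/(12\log m)$, and some $p^{(0)}$ with $D(p^{(0)}|\pi)\leq 1$ gives $V(p^{(2m)},\pi)\geq 1/(2\log\log m)$.

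(b) Let $0<\delta\leq 1/3$ and $1\leq\Lambda\leq\log(1/\delta)$. There are a three-component sampler on a finite space, updating one component per step, and a time $T$, such that $I(p^{(0)})\leq 8\Lambda$, $D(p^{(0)}|\pi)-D(p^{(T)}|\pi)\leq\delta$, and
$$V(p^{(0)},p^{(T)})\geq\frac{\Lambda}{2\log(1/\delta)}.$$
\end{proposition}

So the bound $V\leq\sqrt{2\delta}$, which (\ref{yu}) gives for two components, becomes logarithmic for three, and the total correlation has to appear.

Qualitative convergence for systematic and random scans is well understood (\cite{Tier}, \cite{BPR}, \cite{DKS}, \cite{Forre}), and Geman and Geman \cite{GG} allow arbitrary scans for positive targets on finite spaces. Rates in relative entropy have been obtained under structural assumptions: by Ascolani, Lavenant and Zanella \cite{ALZ} for random scans and log-concave targets, by Ascolani and Zanella \cite{AZ} for DA in probit regression, and by Blanca and Rafid \cite{BR} for systematic scans of discrete systems with approximate tensorization of entropy. These rates are much faster than ours where they apply. For a fixed kernel, slower rates are usually derived from weak Poincar\'e inequalities (\cite{RW}, \cite{ALPW}). Theorem \ref{main} needs no structure beyond positivity, and no fixed kernel.

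Gibbs updates are also orthogonal projections in $L_2(\pi)$, but this alone does not explain Theorem \ref{key}. Products of projections converge when rounds have bounded length (Sakai \cite{Sakai}), and related displacement estimates hold in Euclidean space (Kirchheim, Kopeck\'a and M\"uller \cite{KKM}). In general, however, three projections can turn a vector through a right angle with arbitrarily small loss of norm (\cite{Pasz}, \cite{KM}, \cite{KP}). Our proof uses the product structure, through Han's inequality \cite{Han}.

Section III proves Theorem \ref{key}, Section IV deduces the rates, and Section V gives the examples.

\section{Proof of Theorem \ref{key}}
Write $D_t=D(p^{(t)}|\pi)$ and $p^{(t)}=\pi f_t$. For $t\geq 1$ we use the version $f_t=p^{(t-1)}_{-B_t}/\pi_{-B_t}$, which does not depend on $x_i$ for $i\in B_t$. It is the conditional expectation of $f_{t-1}$ given $x_{-B_t}$ under $\pi$. As in \cite{Y}, the chain rule gives
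\begin{equation}
\label{pyth}
D_{t-1}-D_t=D(p^{(t-1)}|p^{(t)})\geq\tfrac12V^2(p^{(t-1)},p^{(t)}).
\end{equation}

It is enough to prove (\ref{key1}) for $q>0$, since any product density is an $L_1$ limit of positive ones. Replacing $\mu$ by $q\mu$ and dividing all densities by $q$ preserves (\ref{def}) and $D_t$. So, until (\ref{key1}) is proved, we assume that each $\mu_i$ is a probability measure and $q=1$. The quantity to be bounded is then the metric
$$\rho(p,p')=\int\min(1,|p-p'|)\leq\min(1,V(p,p')).$$

Let $X^{(t)}$ be the state of the sampler at time $t$. The first lemma says that $f_t(X^{(t)})$ changes little when little entropy is lost.

\begin{lemma}
\label{value}
For all $s,t\geq 0$ and $0<\eta\leq 1$,
$$\Prob\left(\left|\log\frac{f_t(X^{(t)})}{f_s(X^{(s)})}\right|>\eta\right)\leq\frac{3|D_s-D_t|}{\eta^2}.$$
\end{lemma}
\begin{IEEEproof}
Assume $s\leq t$ and call the ratio $R$. Then $\E\log R=D_t-D_s$. The transition kernel $Q$ from time $s$ to time $t$ preserves $\pi$, so
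$$\E R=\int_{\{f_s>0\}}\pi\,Qf_t\leq\int\pi f_t=1.$$
Hence $\E(R-1-\log R)\leq D_s-D_t$. The variable $R-1-\log R$ is nonnegative, and is at least $\eta^2/3$ when $|\log R|>\eta$. Apply Markov's inequality.
\end{IEEEproof}

Next we show that every set has a large subset on which a function that is almost free of each single component must be almost constant. The subset does not depend on the function, so it can be used at all times simultaneously.

\begin{lemma}
\label{cluster}
For $k\geq 2$ there is $\kappa\in(0,1/4]$, depending only on $k$, such that every set $A$ with $\mu(A)>0$ has a subset $S$ with $\mu(S)\geq\mu(A)^{2k-1}$ and the following property. Let $X\sim\mu(\cdot|S)$ and $\eta>0$. Let $u$ be a real function on $S$, and for each $i$ let $u_i$ be an extended real function not depending on $x_i$. If
$$\E\min(\eta,|u(X)-u_i(X)|)\leq\kappa\eta,\quad i=1,\ldots,k,$$
then some closed interval of length $\eta$ contains $u(X)$ with probability at least $3/4$.
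\end{lemma}
\begin{IEEEproof}
Let $H$ denote Shannon entropy and $H_2$ the binary entropy function. Fix $\alpha\in(0,1/4]$ with $(2k+2)H_2(\alpha)<H_2(1/8)$, and put $\kappa=\alpha/k$.

For a bounded density $r$, Han's inequality reads
\begin{equation}
\label{han}
\sum_iD(r_{-i}|1)\leq(k-1)D(r|1).
\end{equation}
Indeed, by the chain rule, $D(r|1)$ is the sum over $i$ of the conditional relative entropy of $x_i$ given $x_1,\ldots,x_{i-1}$. By convexity, each term is at most that of $x_i$ given $x_{-i}$, which equals $D(r|1)-D(r_{-i}|1)$.

For $S\subset A$ with $\mu(S)>0$, let $r^S=1_S/\mu(S)$ and
$$F(S)=\left(k-\tfrac12\right)\log\frac1{\mu(S)}-\sum_iD(r^S_{-i}|1).$$
By (\ref{han}), $F(S)\geq\frac12\log(1/\mu(S))\geq 0$. Choose $S$ with
$$F(S)\leq\min\left(F(A),\ \inf F+H_2(\alpha)\right).$$
Since $F(A)\leq(k-\frac12)\log(1/\mu(A))$, we get $\mu(S)\geq\mu(A)^{2k-1}$.

Split $S$ into two parts $S_0,S_1$, and let $Z$ be the index of the part containing $X$. Conditioning on $Z$ raises $\log(1/\mu(S))$ by $H(Z)$ on average, and raises $D(r^S_{-i}|1)$ by $H(Z)-H(Z|X_{-i})$ on average. Therefore
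$$\E F(S_Z)=F(S)-\tfrac12H(Z)+\sum_iH(Z|X_{-i}).$$
The left side is at least $\inf F$, so
\begin{equation}
\label{expand}
H(Z)\leq 2\sum_iH(Z|X_{-i})+2H_2(\alpha).
\end{equation}

Let $y$ be the smallest number with $\Prob(u(X)\leq y)\geq 1/8$. By hypothesis,
$$\int_y^{y+\eta}\sum_i\Prob\left(1_{\{u(X)>z\}}\neq 1_{\{u_i(X)>z\}}\right){\rm d}z\leq\alpha\eta,$$
so the sum is at most $\alpha$ for some $z\in[y,y+\eta]$. Take $Z=1_{\{u(X)>z\}}$. Fano's inequality gives $H(Z|X_{-i})\leq H_2(\alpha)$ for each $i$, and then (\ref{expand}) gives $H(Z)<H_2(1/8)$. As $\Prob(Z=0)\geq 1/8$, this forces $\Prob(u(X)>z)<1/8$. Also $\Prob(u(X)<y)\leq 1/8$. Thus $[y,y+\eta]$ is the required interval.
\end{IEEEproof}

The two lemmas combine as follows. If $f_t$ stays almost constant on $S$ while that constant drifts slowly, then the constant passes through many separated values. By Lemma \ref{value}, $f_0(X^{(0)})$ must lie near each of them with substantial probability, and there is not enough probability for all.

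\begin{lemma}
\label{rigid}
Let $k\geq 2$, $\beta>0$ and $D_0-D_T\leq\beta^2$. Suppose that

(i) $\rho(p^{(t)},p^{(t+1)})\leq\beta$ for $0\leq t<T$;

(ii) for $0\leq t\leq T$ and each $i$ there is $g_{t,i}\geq 0$, not depending on $x_i$, with $\rho(p^{(t)},\pi g_{t,i})\leq\beta$.

Then $\rho(p^{(0)},p^{(T)})\leq C_k\beta^{1/(8k^2)}$.
\end{lemma}
\begin{IEEEproof}
Let $\gamma=\rho(p^{(0)},p^{(T)})$, which we may assume is positive, and set
\begin{gather*}
\sigma=\gamma^2/16,\qquad\theta=(\gamma/16)^{(2k-1)^2},\\
n=\lfloor 8/(\gamma\theta)\rfloor+1,\qquad\eta=\sigma/(20n).
\end{gather*}
We derive a contradiction from
\begin{equation}
\label{small}
\beta\leq\kappa\gamma\theta\eta/4.
\end{equation}
This suffices: since $n\leq 9/(\gamma\theta)$ and $4+2(2k-1)^2\leq 8k^2$, the right side of (\ref{small}) is at least $\gamma^{8k^2}/C_k$.

{\it Step 1: a set on which $f_0$ is almost constant and $f_T$ is smaller.} The set $\{|p^{(0)}-p^{(T)}|\geq\gamma/2\}$ has measure at least $\gamma/2$. The argument below uses only (i), (ii) and Lemma \ref{value}, all symmetric under $t\mapsto T-t$. We may therefore assume that $\{p^{(0)}-p^{(T)}\geq\gamma/2\}$ has measure at least $\gamma/4$. Removing $\{p^{(0)}>8/\gamma\}$ leaves a set $A$, with $\mu(A)\geq\gamma/8$, on which
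$$p^{(0)}\geq\gamma/2,\qquad f_T\leq(1-\sigma)f_0.$$
On $A$ we have
$$\min\left(1,\left|\log\frac{g_{0,i}}{f_0}\right|\right)\leq\frac4\gamma\min(1,|p^{(0)}-\pi g_{0,i}|).$$
This is trivial where $|p^{(0)}-\pi g_{0,i}|>\gamma/4$, and elsewhere follows from $|\log(1+y)|\leq 2|y|$ for $|y|\leq 1/2$. The subset of $A$ given by Lemma \ref{cluster} has measure at least $(\gamma/8)^{2k-1}\geq\theta$, so the right side has mean at most $4\beta/(\gamma\theta)\leq\kappa\eta$ there. Apply that lemma with $u=\log f_0$ and $u_i=\log g_{0,i}$. We obtain $b>0$ and $A'\subset A$, with $\mu(A')\geq(\gamma/16)^{2k-1}$, on which $be^{-\eta}\leq f_0\leq b$. Hence, on $A'$,
\begin{equation}
\label{onA}
f_0/b\geq 1-\sigma/2,\quad f_T/b\leq 1-\sigma,\quad b\pi\geq\gamma/2.
\end{equation}

{\it Step 2: the constant drifts slowly.} Apply Lemma \ref{cluster} to $A'$ to get $S\subset A'$ with $\mu(S)\geq\theta$, and let $X\sim\mu(\cdot|S)$. Put $v_t=\min(1,f_t/b)$ and let $z_t$ be a median of $v_t(X)$. By (\ref{onA}), any $g\geq 0$ satisfies
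$$|v_t-\min(1,g/b)|\leq\frac2\gamma\min(1,|p^{(t)}-\pi g|)\quad\mbox{on }S.$$
For $g=g_{t,i}$ or $g=f_{t+1}$, the right side has mean at most $2\beta/(\gamma\theta)\leq\kappa\eta$ on $S$. Lemma \ref{cluster} and Markov's inequality, respectively, give
\begin{align}
\Prob(|v_t(X)-z_t|\leq\eta)&\geq 3/4,\label{conc}\\
\Prob(|v_t(X)-v_{t+1}(X)|\leq\eta)&\geq 3/4.\nonumber
\end{align}
Three events of probability at least $3/4$ have a common point, so $|z_t-z_{t+1}|\leq 3\eta$. By (\ref{onA}), $z_0\geq 1-\sigma/2$ and $z_T\leq 1-\sigma$. Since $10n\eta=\sigma/2$, each of the intervals
$$[1-\sigma+10j\eta,\ 1-\sigma+(10j+3)\eta],\quad 0\leq j<n,$$
contains some $z_t$. Select one such time for each interval.

{\it Step 3: counting.} Let $t$ be a selected time. On the event in (\ref{conc}) we have $1/2\leq v_t<1$, so $v_t=f_t/b$ and $p^{(t)}=b\pi v_t\geq\gamma/4$. Thus
$$\Prob\left(|f_t(X^{(t)})/b-z_t|\leq\eta\right)\geq 3\gamma\theta/16.$$
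By Lemma \ref{value} and (\ref{small}), the logarithms of $f_t(X^{(t)})$ and $f_0(X^{(0)})$ differ by more than $\eta$ with probability at most $3\beta^2/\eta^2\leq\gamma\theta/16$. Because $z_t+\eta<1$ and $e^\eta-1\leq 2\eta$, it follows that
$$\Prob\left(|f_0(X^{(0)})/b-z_t|\leq 3\eta\right)\geq\gamma\theta/8.$$
The selected values $z_t$ are at least $7\eta$ apart, so these $n$ events are disjoint. This contradicts $n>8/(\gamma\theta)$.
\end{IEEEproof}

Condition (ii) will come from induction on $k$: between two updates of one component, the sampler has only $k-1$ moving components.

\begin{lemma}
\label{frozen}
Assume (\ref{key1}) for $k-1$ components. If $i\notin B_{s+1}\cup\cdots\cup B_t$ and $D_s-D_t\leq\delta$, where $0<\delta\leq 1$, then
$$\rho(p^{(s)},p^{(t)})\leq C_k\,\delta^{c_{k-1}/2}.$$
\end{lemma}
\begin{IEEEproof}
The marginal density $w(x_i)$ is unchanged from time $s$ to time $t$. For almost every $x_i$ with $w(x_i)>0$, the conditional densities given $x_i$ follow (\ref{def}) with target $\pi(\cdot|x_i)$. By the chain rule they have finite relative entropy, and the amounts $d(x_i)$ that they lose satisfy $\int wd\,{\rm d}\mu_i\leq\delta$.

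The set $\{w\leq\sqrt\delta\}$ contributes at most $2\sqrt\delta$ to $\rho$. On its complement, $\bar w=\max(1,w)\leq w/\sqrt\delta$. Write $c=c_{k-1}$. By the induction hypothesis and H\"older's inequality, the complement contributes at most
\begin{align*}
C_{k-1}\int\bar w\,d^{\,c}&\leq C_{k-1}\left(\int\bar w\right)^{1-c}\left(\int\bar wd\right)^c\\
&\leq 2C_{k-1}\delta^{c/2},
\end{align*}
where the integrals are over $\{w>\sqrt\delta\}$ with respect to $\mu_i$.
\end{IEEEproof}

We can now complete the proof of Theorem \ref{key}.

\begin{IEEEproof}[Proof of (\ref{key1})]
Relabel the times $s,t$ as $0,T$. By (\ref{pyth}) and $\rho\leq 1$, we may assume $0<\delta\leq 1$. If $k=1$ then $p^{(T)}=\pi$ and Pinsker's inequality suffices. Let $k\geq 2$ and assume the result for $k-1$. If some component is not updated by time $T$, Lemma \ref{frozen} gives the claim.

Otherwise let $\beta$ be $\sqrt{2\delta}$ plus the bound in Lemma \ref{frozen}, so that $\delta\leq\beta^2$ and $\beta\leq C_k\delta^{c_{k-1}/2}$. Condition (i) of Lemma \ref{rigid} follows from (\ref{pyth}). For (ii), fix $t$ and $i$. If component $i$ has been updated by time $t$, let $t'\leq t$ be the time of its latest update. Then $\rho(p^{(t)},p^{(t')})\leq\beta$ by Lemma \ref{frozen}. If not, let $t'>t$ be the time of its first update. The same bound then follows from Lemma \ref{frozen} between $t$ and $t'-1$, and (\ref{pyth}) for the last step. In both cases take $g_{t,i}=f_{t'}$. Lemma \ref{rigid} now gives (\ref{key1}), because $c_k=c_{k-1}/(16k^2)$.
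\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{key2})]
For any densities $p,q$ we have $\int_{\{p<q\}}p\log(q/p)\leq 1$. Hence
\begin{equation}
\label{tail}
\int_{\{p>Kq\}}p\leq\frac{D(p|q)+1}{\log K},\quad K>1.
\end{equation}
Let $q$ be the product of the marginals of $p^{(s)}$. Split the integral in $V(p^{(s)},p^{(t)})=2\int(p^{(s)}-p^{(t)})_+$ according to whether $p^{(s)}>Kq$. By (\ref{tail}) and (\ref{key1}),
$$V(p^{(s)},p^{(t)})\leq 2\,\frac{I(p^{(s)})+1}{\log K}+2KC_k\delta^{c_k}.$$
Take $K=\delta^{-c_k/2}$ and use $1/K\leq 1/\log K$.
\end{IEEEproof}

\section{Proof of Theorem \ref{main}}
Now $\pi>0$, and the first $t$ steps contain $m$ rounds. Let $W$ be the linear map $f_0\mapsto f_t$. It is a composition of conditional expectations under $\pi$. We treat bounded functions first.

\begin{lemma}
\label{bounded}
If $0\leq h\leq 1$ and $\bar h=\int\pi h$, then $\int\pi|Wh-\bar h|\leq\epsilon_m$.
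\end{lemma}
\begin{IEEEproof}
In this proof, run the sampler from $f_0=1+h-\bar h$. All the $f_s$ take values in $[0,2]$, and $D_0\leq\log 2$. So some round $\{s+1,\ldots,s'\}$ has $D_s-D_{s'}\leq 1/m$. For each $j$, choose a time $t_j$ in this round at which component $j$ is updated, and let $g_j=f_{t_j}$. Since $|f_s-g_j|\leq 2$, inequality (\ref{key1}) with $q=\pi^\times$ gives
$$\int\min(\pi,\pi^\times)\,|f_s-g_j|\leq C_km^{-c_k}.$$
With $K=m^{c_k/2}$, the definition of $\tau$ yields
\begin{equation}
\label{hybrid}
\int r_l\,|f_s-g_j|\leq 2\tau(K)+C_k/K,\quad 0\leq l\leq k.
\end{equation}

Let $X,Y$ be independent draws from $\pi$, and let $Z^j=(Y_1,\ldots,Y_j,X_{j+1},\ldots,X_k)$. Then $Z^j$ has density $r_j$, and $g_j(Z^{j-1})=g_j(Z^j)$. Therefore
\begin{align*}
\int\pi|f_s-1|&\leq\E|f_s(Z^0)-f_s(Z^k)|\\
&\leq\sum_{j=1}^k\int(r_{j-1}+r_j)|f_s-g_j|\leq\epsilon_m
\end{align*}
by (\ref{hybrid}). Later updates do not increase the left side, and $f_t-1=Wh-\bar h$.
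\end{IEEEproof}

Return to the given $p^{(0)}$ and write $f_0=\min(f_0,M)+(f_0-M)_+$. Apply Lemma \ref{bounded} to $h=\min(f_0,M)/M$. Since $W$ is a contraction of $L_1(\pi)$,
\begin{equation}
\label{split}
V(p^{(t)},\pi)\leq\epsilon_mM+2\int\pi(f_0-M)_+,
\end{equation}
which proves (\ref{rateV}).

Let $\phi(u)=u\log u-u+1$, so that $D_t=\int\pi\phi(f_t)$. Let $\psi(u)=M\phi(u/M)$ for $u>M$, and $\psi(u)=0$ otherwise. Then $\psi$ is convex and
$$\phi(u)\leq|u-1|\log M+\psi(u).$$
For $u\leq 1$ this holds because $\phi(u)\leq 1-u$ and $M\geq e$; for $u\geq 1$, compare derivatives. By Jensen's inequality, $\int\pi\psi(f_t)\leq\int\pi\psi(f_0)$. Hence (\ref{split}) gives
$$D_t\leq\epsilon_mM\log M+\int\pi\left[2(f_0-M)_+\log M+\psi(f_0)\right].$$
The bracket vanishes where $f_0\leq M$ and is at most $2f_0\log f_0$ elsewhere. This proves (\ref{rateD}), and with it Theorem \ref{main}.

\begin{IEEEproof}[Proof of Corollary \ref{coro}]
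The identity $I(\pi)=D(\pi|r_j)+D(r_j|\pi^\times)$ shows that $D(r_j|\pi^\times)\leq I(\pi)$. Two applications of (\ref{tail}) then give $\tau(K)\leq 2J/\log K$, so $\epsilon_m\leq C_kJ/\log m$. Now (\ref{log}) follows from (\ref{rateD}). For (\ref{loglog}), take $M=e\sqrt{\log m}$ in (\ref{rateV}) and bound the integral by (\ref{tail}).
\end{IEEEproof}

\section{Proof of Proposition \ref{sharp}}
The first example has a small region that is hard to enter or leave.

\begin{IEEEproof}[Proof of (a)]
Put $a=1/\log m<1/2$ and $w=a/(12m)$. Let $\pi(0,1)=\pi(1,0)=w$, $\pi(1,1)=a-w$ and $\pi(0,0)=1-a-w$. Then $I(\pi)\leq\log 2$. The two diagonal terms of $L(\pi)$ are negative, so $L(\pi)\leq 2a\log(12m)\leq 4$. Thus $J\leq 6$.

The state cannot change unless the chain visits $(0,1)$ or $(1,0)$. In the stationary chain, such a visit by time $2m$ has probability at most $2w(2m+1)\leq a/2$. Between times $0$ and $2m$, the changes $0\to 1$ and $1\to 0$ of $x_1$ are equally likely by stationarity, so each has probability at most $a/4$.

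Start from $\pi(\cdot|x_1=0)\leq 2\pi$. At time $2m$, the event $x_1=1$ has probability at most $a/2$. Using $D(p|q)\geq\int(\sqrt p-\sqrt q)^2$ for the first marginals,
$$D(p^{(2m)}|\pi)\geq\left(\sqrt a-\sqrt{a/2}\right)^2\geq a/12.$$
Next start from $(1-y)\pi+y\pi(\cdot|x_1=1)$, where $y=1/\log\log m$. By convexity, $D(p^{(0)}|\pi)\leq y\log(1/a)=1$. At time $2m$, the probability of $x_1=1$ exceeds $a$ by at least $y(3/4-a)\geq y/4$. Hence $V(p^{(2m)},\pi)\geq y/2$.
\end{IEEEproof}

The second example is a countercurrent heat exchanger, which almost swaps two temperatures by pairwise averaging. We describe it first and then build it from three Gibbs updates.

\begin{IEEEproof}[Proof of (b)]
Let $n=\lceil\delta^{-2}\rceil$, so that $n\geq 9$ and $2n\leq\delta^{-3}$.

{\it Step 1: the exchanger.} Take $2n$ cells $a_1,\ldots,a_n,b_1,\ldots,b_n$ of equal probability. Let $f=3/2$ on the $a$-cells and $f=1/2$ on the $b$-cells. For the pairs $(i,j)$ in lexicographic order, replace $f(a_i)$ and $f(b_j)$ by their average.

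The function $f-1/2$ gives the expected numbers of tokens in the cells, if one token starts in each $a$-cell and each averaging redistributes the tokens involved by fair coin tosses. The token from $a_i$ first takes part in averaging $(i,1)$, and each toss increases one of the two indices by one. It ends in an $a$-cell exactly when $N\leq n-i$, where $N$ counts the increases of the first index before the $n$th increase of the second. This negative binomial variable has mean $n$ and variance $2n$. The final average of $f-1/2$ over the $a$-cells is therefore
$$\frac1n\sum_{i=1}^n\Prob(N\leq n-i)=\frac{\E|N-n|}{2n}\leq\frac1{\sqrt{2n}}.$$
The mean of $f$ is conserved. So the final $f$ is within $1/\sqrt{2n}$, in $L_1$, of the initial $f$ with its two values swapped. The swapped function has the same relative entropy as the initial one and lies at distance $1$ from it. Since $|\phi'|\leq 1$ on $[1/2,3/2]$, the entropy lost is at most $1/\sqrt{2n}<\delta$, while the distance travelled exceeds $3/4$.

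{\it Step 2: a three-component target.} Number the pairs $(i,j)$ by $\ell=1,\ldots,n^2$ in the order above, and add a relay cell $d_\ell$ for each. Identify cells with values of $(x_2,x_3)$ by
$$a_i=(0,i),\quad b_j=(j,0),\quad d_\ell=(j,i).$$
Give total weight $1$ to each main cell $a_i$ or $b_j$, and $\zeta>0$ to each relay. Let $\xi>0$ be small. For each $\ell$, create a {\it 2-link}: two states of weight $\xi^{2\ell}$, one in $a_i$ and one in $d_\ell$. Create also a {\it 3-link}: two states of weight $\xi^{2(n^2+1-\ell)}$, one in $d_\ell$ and one in $b_j$. Put the remaining weight of each cell on one further state. The two states of a link share a value of $x_1$, and values of $x_1$ are otherwise distinct. Let $\pi$ be proportional to the weights. Let $f_0$ be as in Step 1 on the main cells, and $1$ on the relays.

Updating $x_1$ averages $f$ over each cell. Updating $x_2$ averages it over each 2-link, and updating $x_3$ over each 3-link, leaving the other states unchanged.

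{\it Step 3: the scan.} Consider the space of functions of the cell, with the inner product given by the cell weights. This space does not depend on $\xi$. Updating $x_2$ and then $x_1$ acts on it as
$$U={\rm Id}-\sum_\ell\xi^{2\ell}G_\ell,$$
where $G_\ell$ is self-adjoint and $\langle v,G_\ell v\rangle=\frac12(v(a_i)-v(d_\ell))^2$.

As $\xi\to 0$, the power of $U$ with exponent $\lceil\xi^{-2\ell-1}\rceil$ tends to the orthogonal projection $P_\ell$ onto the functions that agree across the 2-links $1,\ldots,\ell$. To see this, delete the terms of index above $\ell$. They have norm $O(\xi^{2\ell+2})$, and the operator is a positive semidefinite contraction with or without them, so the power changes by $O(\xi)$. The nonzero eigenvalues of the remaining sum are at least a constant times $\xi^{2\ell}$, which gives the limit.

In the same way, alternate updates of $x_3$ and $x_1$ approximate the projection $P'_\ell$ onto the functions that agree across the 3-links $\ell,\ldots,n^2$. As $R\to\infty$, $(P'_\ell P_\ell)^R$ tends to the projection onto the intersection of the two ranges. That projection averages over each group of cells connected by the links just listed. Only the relay $d_\ell$ has both its links listed, so $a_i$ and $b_j$ are the only main cells in a common group. As $\zeta\to 0$, the effect on the main cells therefore tends to averaging $(i,j)$, uniformly over functions with values in $[1/2,3/2]$.

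Concatenate these updates for $\ell=1,\ldots,n^2$. Choose $\zeta$ small, then $R$ large, then $\xi$ small. The resulting finite scan loses at most $\delta$ in relative entropy and travels at least $1/2$ in total variation. The number of states depends only on $n$, and almost all the mass lies on $2n$ of them. So we can also arrange that the Shannon entropy of $p^{(0)}$ is at most $\log(2n)+1/4$.

{\it Step 4: dilution.} Multiply $\pi$ and $p^{(0)}$ by $w=\Lambda/\log(1/\delta)$. Under both, put mass $1-w$ on a state whose three coordinates are new. The entropy lost and the distance travelled are multiplied by $w$. Finally, for $X\sim p^{(0)}$,
\begin{align*}
I(p^{(0)})&=\sum_{i=1}^3H(X_i)-H(X)\leq 2H(X)\\
&\leq 2+2w\log(2n)\leq 8\Lambda.
\end{align*}
\end{IEEEproof}

\section{Remarks}
If rounds have bounded length, as in DA, then (\ref{pyth}) and the triangle inequality can replace Theorem \ref{key} in Section IV. What remains is a canonical path proof of a weak Poincar\'e type estimate, in the spirit of \cite{RW} and \cite{ALPW}. That shortcut loses a factor that grows with the length of the rounds. Theorem \ref{key} removes this dependence altogether.

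To our knowledge the bounds of Section II are new, but several devices are borrowed. The identity (\ref{pyth}) and the idea of bounding displacement by lost entropy come from \cite{Y}. Finding an expanding subset by optimizing a potential is familiar in graph theory (Koml\'os and Szemer\'edi \cite{KS}), and Lemma \ref{cluster} is an entropy version of it. The use of separated time scales to obtain many projections from a few is due to Paszkiewicz \cite{Pasz}; see also \cite{KM} and \cite{KP}. Almost lossless rearrangement by conditional expectations, and its thermodynamic interpretation, appear in Komisarski \cite{Kom}.

Proposition \ref{sharp} settles the worst-case orders in (\ref{log}), (\ref{loglog}) and (\ref{key2}), but not the dependence on $k$. We have not tried to optimize $c_k$ or $C_k$, and the bounds are not intended as practical mixing times in high dimension. We do not know whether the exponent in (\ref{key1}) must tend to zero as $k$ grows.

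\end{document}
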